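\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rh}{\widehat{\rho}_{n}}
\newcommand{\trh}{t_{\widehat{\rho}_{n}}}
\begin{document}

\begin{center}
{\large The asymptotics of the fractional Dickey-Fuller test:\\
a short proof from second moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{description}
\item[Abstract] Bensalma and Bentarzi test $d\geq d_{0}$ against $d<d_{0}$ by
applying the Dickey-Fuller regression to $(1-L)^{d_{0}-1}y_{t}$. Their main
theorem describes the two test statistics for every $d-d_{0}\geq-1$. We give a
short, self-contained proof in two steps. First, one estimate of a Laplace
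transform shows that the sum of squares of any fractionally integrated series
has the order of its mean, and also gives the limit laws that are needed.
Second, least squares algebra turns this into the theorem. No functional
central limit theorem and no ergodic theorem is used. The proof needs only a
finite variance, covers every real $d-d_{0}$ and both usual definitions of a
fractional process, and gives exact rates of divergence.
\end{description}

\section{Introduction}

The fractionally integrated processes of Granger and Joyeux \cite{GJ} and
Hosking \cite{H} allow the order of integration of a time series to be any real
number. The basic model, written $FI(d)$, is $(1-L)^{d}y_{t}=u_{t}$. Here $L$
is the lag operator, $\Delta=1-L$, and the $u_{t}$ are $i.i.d.$ with mean zero
and finite positive variance. Fractional powers are defined by
\begin{equation}
(1-L)^{-a}=\sum_{k\geq0}\pi_{k}(a)L^{k},\qquad
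\pi_{k}(a)=\frac{a(a+1)\cdots(a+k-1)}{k!}.
\end{equation}
Gauss's product formula gives, for every real $a$,
\begin{equation}
k^{1-a}\pi_{k}(a)\rightarrow1/\Gamma(a),\qquad\text{and so}\qquad
\pi_{k}(a)=O\big((k+1)^{a-1}\big).\label{pi}
\end{equation}

The unit root statistics of Dickey and Fuller \cite{DF} (see also Phillips
\cite{P}) were studied for orders of integration between $1/2$ and $3/2$ by
Sowell \cite{S}. Other nonstationary orders were treated by Liu \cite{L} and by
Wang, Lin and Gulati \cite{WLG2,WLG3}. Dolado, Gonzalo and Mayoral \cite{DGM}
adapted the regression to fractional alternatives. Bensalma and Bentarzi
\cite{BB} (henceforth $BB$) proposed instead to filter the series so that it is
$I(1)$ when $d=d_{0}$, and to keep the usual regression and tables. Their
fractional Dickey-Fuller ($F$-$DF$) test rests on \cite[Theorem 4]{BB}.

This paper gives a simpler proof of that theorem. It has three ingredients.

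\begin{description}
\item[1] The Laplace transform of a sum of squares is a Gaussian average of
characteristic functions. If no single innovation matters, it therefore depends
asymptotically on the covariance matrix alone, whatever the dimension.

\item[2] Consequently the sum of squares of an $FI(a)$ series has the order of
its mean. The argument is the same for $a<1/2$, $a=1/2$ and $a>1/2$.

\item[3] The residual sum of squares has the order of the total sum of squares,
so its limit need not be found when $d\neq d_{0}$.
\end{description}

Several of the ideas are classical. Replacing the variables of a quadratic form
by Gaussian ones is the invariance principle of Rotar' \cite{R}. Nabeya and
Tanaka \cite{NT} used such a principle in time series, and Xu, Zhang and Wu
\cite{XZW} proved one for squared norms in high dimension. That integral
functionals can converge without tightness in the Skorokhod space is known from
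Cremers and Kadelka \cite{CK}, among others. The Gaussian average in point 1 is
the Hubbard-Stratonovich identity, which we combine with the textbook proof of
Lindeberg's theorem. For Gaussian variables, the lower bound in point 2 is the
Chernoff argument given by Tu and Boczar \cite[Lemma 2.2]{TB}. Our contribution
is to combine these devices so that they replace all the fractional limit
theory in the proof.

Section 2 fixes the model and reviews the existing proofs. Section 3 states our
tools and the theorem, and Section 4 draws the consequence for the test.
Section 5 concludes. The proofs of the theorem and of the tools are in
Appendices 1 and 2.

\section{Asymptotics of the $F$-$DF$ test: the functional limit approach}

\subsection{The process and the regression}

A fractional process $z_{t}(a)$, $t\geq0$, of order $a$ has two standard
definitions (Marinucci and Robinson \cite{MR}):
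\begin{align*}
\text{type I:}\quad & z_{t}(a)=\sum_{k=0}^{\infty}\pi_{k}(a)u_{t-k}\ \
(a<\tfrac12),\qquad z_{t}(a)=\sum_{s=1}^{t}z_{s}(a-1)\ \ (a\geq\tfrac12);\\
\text{type II:}\quad & z_{t}(a)=\sum_{k=0}^{t-1}\pi_{k}(a)u_{t-k}.
\end{align*}
$BB$ quote variance formulas of type I, while their displayed limit process and
their simulation formula are of type II. We therefore treat both. In either
case $\Delta z_{t}(a)=z_{t}(a-1)$ for $t\geq1$, and $z_{0}(a)=0$ for
$a\geq1/2$. We may also write
\[
z_{t}(a)=\sum_{j}c_{tj}u_{j},\qquad c_{tj}=0\text{ for }j>t,\qquad
c_{tt}=1\text{ for }t\geq1.
\]

Let $y_{t}$ be $FI(d)$ and put $\theta=d-d_{0}$. The filtered series is
\begin{equation}
x_{t}=\Delta^{d_{0}-1}y_{t}=z_{t}(1+\theta),\qquad\Delta x_{t}=z_{t}(\theta).
\label{x}
\end{equation}
For type II, with the filter truncated at $t=1$, this is an identity between
power series. For type I it is the convention, used by $BB$, that orders add
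under filtering. The regression of $\Delta x_{t}$ on $x_{t-1}$ gives
\begin{equation}
\rh=\frac{C}{A},\qquad\trh=\frac{\sqrt{n}\,C}{\sqrt{AR}},\label{stat}
\end{equation}
where $e_{t}=\Delta x_{t}-\rh x_{t-1}$ and, summing over $t=1,\dots,n$,
\[
A=\sum x_{t-1}^{2},\qquad B=\sum(\Delta x_{t})^{2},\qquad
C=\sum x_{t-1}\Delta x_{t},\qquad R=\sum e_{t}^{2}.
\]
We shall see that $P(AR>0)\rightarrow1$. Both statistics are scale invariant,
so we take $Eu_{t}^{2}=1$.

\subsection{The existing proofs}

$BB$ separate seven ranges of $\theta$. In the stationary range they use the
ergodic theorem. In each of the other six they find the limits of $A$,
$x_{n}^{2}$, $B$, $C$ and $R$ from functional limit theorems quoted from
\cite{S,L}. The unit root results of \cite{WLG3}, and the later ones of
Sabzikar and Surgailis \cite{SS} for tempered processes, also start from
functional limit theorems.

This route has two costs. For orders $a$ just above $1/2$, functional
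convergence requires about $(a-1/2)^{-1}$ moments (Johansen and Nielsen
\cite{JN}). At $a=1/2$ it fails altogether (Duffy and Kasparis
\cite[Remark 3.3(c)]{DK}), so the continuous mapping step (A1) of \cite{BB} is
not available. The limit of $A$ at this point follows from the separate theory
of \cite{DK}, which assumes that $u_{t}$ has a density. We use none of these
results.

\section{Asymptotics of the $F$-$DF$ test: a second moment approach}

\subsection{Technical tools}

For constants $b_{n}>0$ we write $Z_{n}\asymp_{p}b_{n}$ if
\[
\lim_{M\rightarrow\infty}\liminf_{n\rightarrow\infty}
P(M^{-1}\leq Z_{n}/b_{n}\leq M)=1.
\]
This fixes both the sign and the order of $Z_{n}$. It is preserved by products,
quotients and square roots, and by adding a term $o_{p}(b_{n})$.

The first lemma is the only Gaussian approximation in the paper. For a
$q\times q$ covariance matrix $\Sigma$, let
\[
\Lambda(\Sigma)=Ee^{-g^{\top}\Sigma g/2}=\det(I+\Sigma)^{-1/2},\qquad
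g\sim N(0,I_{q}).
\]
Thus $\Lambda(\Sigma)=Ee^{-|\zeta|^{2}/2}$ when $\zeta\sim N(0,\Sigma)$.

\begin{lemma}\label{gauss}
There is a function $\omega$, depending only on the law of $u_{1}$, with
$\omega(\epsilon)\rightarrow0$ as $\epsilon\rightarrow0$, such that the
following holds in every dimension $q$. If $f_{j}\in\mathbb{R}^{q}$,
$\sum_{j}|f_{j}|^{2}<\infty$, and $\xi=\sum_{j}u_{j}f_{j}$ has covariance
matrix $\Sigma$, then
\[
\big|Ee^{-|\xi|^{2}/2}-\Lambda(\Sigma)\big|\leq
\omega\big(\sup\nolimits_{j}|f_{j}|\big)\tr\Sigma.
\]
\end{lemma}

Next we name the limit processes. For $a\geq1$ write $a=1+m+\delta$, with
$m\geq0$ an integer and $-1/2<\delta\leq1/2$. Let $\w$ be standard Brownian
motion. For type I, $\w_{\delta}$ is the centred Gaussian process with
covariance $\frac12(r^{1+2\delta}+s^{1+2\delta}-|r-s|^{1+2\delta})$, which
equals $rs$ when $\delta=1/2$. For type II,
$\w_{\delta}(r)=\Gamma(1+\delta)^{-1}\int_{0}^{r}(r-p)^{\delta}d\w(p)$. Let
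$\w_{\delta,m+1}$ be the $m$-fold integral of $\w_{\delta}$ from $0$. For type
II it equals $\Gamma(a)^{-1}\int_{0}^{r}(r-p)^{a-1}d\w(p)$.

Let $W_{a}$ be $\w_{\delta,m+1}$ rescaled so that $EW_{a}^{2}(1)=1$. Its paths
and its covariance are continuous, and $W_{1}$ is standard Brownian motion.
Almost surely $W_{a}(1)\neq0$, and hence $\int_{0}^{1}W_{a}^{2}>0$.

The second lemma is a calculation with the coefficients. Such formulas are well
known \cite{S,L,MR}, and we prove it for completeness.

\begin{lemma}\label{mom}
Let $z_{t}=z_{t}(a)$ and $v_{n}=v_{n}(a)=Ez_{n}^{2}$.
\begin{enumerate}
\item[(i)] For every $a$, $v_{n}\sim\kappa\,n^{\max(2a-1,0)}\ell_{n}$ with a
constant $\kappa>0$. Here $\ell_{n}=\log n$ if $a=\frac12$, or if the type is I
and $a\in\{\frac32,\frac52,\dots\}$. Otherwise $\ell_{n}=1$.

\item[(ii)] If $a\geq\frac12$, then
$\gamma_{n}:=\max_{t\leq n}\sup_{j}|c_{tj}|=o(\sqrt{v_{n}})$.

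\item[(iii)] If $a\geq1$, then for all $r,s\in[0,1]$,
\[
K_{n}(r,s):=E\big[z_{[nr]}z_{[ns]}\big]/v_{n}\rightarrow
E\big[W_{a}(r)W_{a}(s)\big].
\]
\end{enumerate}
\end{lemma}

Note that (i) and the Cauchy-Schwarz inequality make $K_{n}$ uniformly bounded,
for every $a$. The two lemmas combine as follows.

\begin{lemma}\label{sq}
In the notation of Lemma \ref{mom}:
\begin{enumerate}
\item[(i)] For every $a$, both $\sum_{t=1}^{n}z_{t}^{2}$ and
$\sum_{t=1}^{n}z_{t-1}^{2}$ are $\asymp_{p}nv_{n}$.

\item[(ii)] If $a\geq1$, then
\[
\Big(\frac{1}{nv_{n}}\sum_{t=1}^{n}z_{t-1}^{2},\ \frac{z_{n}^{2}}{v_{n}}\Big)
\Rightarrow\Big(\int_{0}^{1}W_{a}^{2}(r)dr,\ W_{a}^{2}(1)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proofs of the lemmas]
See Appendix 2.
\end{proof}

\subsection{The statistics under the null and under the alternative}

\begin{theorem}\label{main}
Let the $u_{t}$ be $i.i.d.$ with mean zero and finite positive variance. Let
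$x_{t}$ be given by \eqref{x}, of either type, with
$\theta=d-d_{0}\in\mathbb{R}$. Then the following hold as $n\rightarrow\infty$.
\begin{enumerate}
\item The coefficient satisfies
\begin{align}
-\rh & \asymp_{p}
\begin{cases}
1 & \text{if }\theta<-\frac12,\\
1/\log n & \text{if }\theta=-\frac12,\\
n^{-1-2\theta} & \text{if }-\frac12<\theta<0,
\end{cases}\label{r1}\\
n\rh & \Rightarrow\frac{\frac12\{\w^{2}(1)-1\}}{\int_{0}^{1}\w^{2}(r)dr}
\qquad\text{if }\theta=0,\label{r2}\\
n\rh & \Rightarrow\frac{\frac12\w_{\delta,m+1}^{2}(1)}
{\int_{0}^{1}\w_{\delta,m+1}^{2}(r)dr}\qquad\text{if }\theta=m+\delta>0.
\label{r3}
\end{align}

\item The $t$-ratio satisfies
\begin{align}
-\trh & \asymp_{p}
\begin{cases}
n^{1/2} & \text{if }\theta<-\frac12,\\
(n/\log n)^{1/2} & \text{if }\theta=-\frac12,\\
n^{-\theta} & \text{if }-\frac12<\theta<0,
\end{cases}\label{t1}\\
\trh & \Rightarrow\frac{\frac12\{\w^{2}(1)-1\}}
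{\big[\int_{0}^{1}\w^{2}(r)dr\big]^{1/2}}\qquad\text{if }\theta=0,\label{t2}\\
\trh & \asymp_{p}
\begin{cases}
n^{\theta} & \text{if }0<\theta<\frac12,\\
(n/\log n)^{1/2} & \text{if }\theta=\frac12\text{ and the type is II},\\
n^{1/2} & \text{in all other cases with }\theta\geq\frac12.
\end{cases}\label{t3}
\end{align}
\end{enumerate}
In particular, $n\rh$ and $\trh$ tend to $-\infty$ in probability if
$\theta<0$, $\rh=O_{p}(n^{-1})$ if $\theta\geq0$, and $\trh$ tends to $+\infty$
in probability if $\theta>0$.
\end{theorem}

\begin{proof}
See Appendix 1.
\end{proof}

The theorem contains all eleven assertions (3.8)--(3.18) of
\cite[Theorem 4]{BB}. Those are stated for $\theta\geq-1$, are derived from
limit theorems quoted under at least four moments, and give the rates as upper
bounds. At $\theta=-1/2$ the bound stated there for the $t$-ratio is
$O_{p}((n\log n)^{1/2})$, which exceeds the exact order by a factor $\log n$.

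\section{Power and size}

\begin{corollary}
Let $Z_{n}$ be $n\rh$ or $\trh$, and let $F$ be the distribution function of
its limit in \eqref{r2} or \eqref{t2}. Let $c<0$ be a continuity point of $F$.
Then $P(Z_{n}<c)$ tends to $1$ if $d<d_{0}$, to $F(c)$ if $d=d_{0}$, and to $0$
if $d>d_{0}$.
\end{corollary}

\begin{proof}
The first two limits are immediate from Theorem \ref{main}. For the third, the
two statistics have the same sign, and by \eqref{t3} it is positive with
probability tending to one.
\end{proof}

Thus the test of $H_{0}:d\geq d_{0}$ is consistent against every fixed
alternative, including those with $d<d_{0}-1$.

\section{Concluding remarks}

The order of integration enters the argument through the second moment
calculation of Lemma \ref{mom}. The probability theory needed beyond it
consists of the expansion of a characteristic function at zero, the weak law of
large numbers for $\sum u_{t}^{2}$, and the continuity theorem for Laplace
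transforms.

The functional methods remain useful for other questions. They handle
nonquadratic functionals, and they give limit laws for the rescaled statistics
when $-1/2<\theta<0$ \cite{S}. Those laws are not part of the statement of
\cite[Theorem 4]{BB}, and we have not derived them.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Appendix 1: Proof of Theorem \ref{main}}

Put $v_{n}=v_{n}(1+\theta)$ and $b_{n}=nv_{n}(\theta)$. By Lemma \ref{sq}(i),
\begin{equation}
A\asymp_{p}nv_{n},\qquad B\asymp_{p}b_{n}.\label{AB}
\end{equation}
By Lemma \ref{mom}(i), $v_{n}=o(b_{n})$ if $\theta<0$, and $b_{n}=o(v_{n})$ if
$\theta>0$. Moreover $b_{n}\asymp n$ if $\theta<1/2$. We use the usual
telescoping identity \cite{P,S,BB} and the orthogonality of the residuals to
the regressor:
\begin{equation}
2C=x_{n}^{2}-x_{0}^{2}-B,\qquad B=R+\rh^{\,2}A.\label{id}
\end{equation}

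\medskip\noindent\underline{\textbf{Part 1: the coefficient}}\medskip

When $\theta<0$, we have $x_{n}^{2}+x_{0}^{2}=O_{p}(v_{n})=o_{p}(b_{n})$, so
$-C\asymp_{p}b_{n}\asymp n$. Hence $-\rh\asymp_{p}1/v_{n}$, which is
\eqref{r1}.

When $\theta=0$, we have $x_{0}=0$, $v_{n}=n$ and
$B/v_{n}=n^{-1}\sum u_{t}^{2}\overset{p}{\rightarrow}1$. When $\theta>0$, we
have $x_{0}=0$ and $B/v_{n}\overset{p}{\rightarrow}0$. So for $\theta\geq0$,
Lemma \ref{sq}(ii) gives
\begin{equation}
\Big(\frac{A}{nv_{n}},\ \frac{2C}{v_{n}}\Big)\Rightarrow
\Big(\int_{0}^{1}W_{1+\theta}^{2}(r)dr,\
W_{1+\theta}^{2}(1)-\mathbf{1}_{\{\theta=0\}}\Big).\label{AC}
\end{equation}
Taking the ratio, in which the scaling of $W_{1+\theta}$ cancels, proves
\eqref{r2} and \eqref{r3}. We also see that $C\asymp_{p}v_{n}$ when $\theta>0$.

\medskip\noindent\underline{\textbf{Part 2: the $t$-ratio}}\medskip

We claim that $R\asymp_{p}b_{n}$ for every $\theta$. Since $R\leq B$, only a
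lower bound is needed.

When $\theta<1/2$, we compare the residuals with the innovations:
\[
\sum u_{t}e_{t}=\sum u_{t}^{2}+\sum u_{t}(\Delta x_{t}-u_{t})
-\rh\sum u_{t}x_{t-1}.
\]
Both $\Delta x_{t}-u_{t}$ and $x_{t-1}$ depend only on the $u_{j}$ with $j<t$.
The last two sums therefore have orthogonal terms, and their second moments are
$O(n)$ and $O(nv_{n})$. Also $\rh^{\,2}\leq B/A=O_{p}(1/v_{n})$. Hence
$\sum u_{t}e_{t}=\sum u_{t}^{2}+O_{p}(\sqrt{n})$, and the Cauchy-Schwarz
inequality gives
\begin{equation}
R\geq\Big(\sum u_{t}e_{t}\Big)^{2}\Big/\sum u_{t}^{2}=n(1+o_{p}(1)).\label{R}
\end{equation}

When $\theta\geq1/2$, we use the discrete Gronwall argument. Solving
$x_{t}=(1+\rh)x_{t-1}+e_{t}$ from $x_{0}=0$ gives
$x_{t}=\sum_{k=0}^{t-1}(1+\rh)^{k}e_{t-k}$. By the triangle inequality in
$\mathbb{R}^{n}$,
\[
|\rh|\sqrt{A}\leq|\rh|\sum_{k=0}^{n-1}(1+|\rh|)^{k}\sqrt{R}
=\big\{(1+|\rh|)^{n}-1\big\}\sqrt{R}.
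\]
Therefore $\sqrt{B}\leq\sqrt{R}+|\rh|\sqrt{A}\leq\exp(n|\rh|)\sqrt{R}$. Since
$n\rh=O_{p}(1)$ by Part 1, the claim follows.

Inserting the orders of $A$, $C$ and $R$ in \eqref{stat}, we obtain
\[
-\trh\asymp_{p}\sqrt{b_{n}/v_{n}}\quad(\theta<0),\qquad\qquad
\trh\asymp_{p}\sqrt{v_{n}/b_{n}}\quad(\theta>0).
\]
By Lemma \ref{mom}(i), these are \eqref{t1} and \eqref{t3}. When $\theta=0$,
\eqref{R} and $R\leq B$ give $R/n\overset{p}{\rightarrow}1$, so \eqref{t2}
follows from \eqref{AC}.\ \rule{0.5em}{0.5em}

\section*{Appendix 2: Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{gauss}]
Let $\varphi$ be the characteristic function of $u_{1}$. Put $h(0)=0$ and
$h(\epsilon)=\sup_{0<|s|\leq\epsilon}s^{-2}|\varphi(s)-e^{-s^{2}/2}|$. Since
$Eu_{1}=0$ and $Eu_{1}^{2}=1$, we have $h\leq1$ and $h(\epsilon)\rightarrow0$
as $\epsilon\rightarrow0$. Take $g\sim N(0,I_{q})$ independent of the $u_{j}$.
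Conditioning first on $\xi$ and then on $g$,
\[
Ee^{-|\xi|^{2}/2}=Ee^{ig^{\top}\xi}=E\prod_{j}\varphi(g^{\top}f_{j}),
\qquad\text{while}\qquad
\Lambda(\Sigma)=E\prod_{j}e^{-(g^{\top}f_{j})^{2}/2}.
\]
All factors have modulus at most one, so the products differ by at most
$\sum_{j}(g^{\top}f_{j})^{2}h(|g^{\top}f_{j}|)$. Now $g^{\top}f_{j}$ has the
law of $|f_{j}|N$ with $N\sim N(0,1)$, the function $h$ is nondecreasing, and
$\sum_{j}|f_{j}|^{2}=\tr\Sigma$. The bound thus holds with
$\omega(\epsilon)=E[N^{2}h(\epsilon|N|)]$, which tends to zero by dominated
convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
If $a<1/2$, then $v_{n}\rightarrow\sum_{k}\pi_{k}^{2}(a)\in[1,\infty)$ for both
types. Let $a\geq1/2$.

\smallskip\emph{Type II.} Here $v_{n}=\sum_{k<n}\pi_{k}^{2}(a)$ and
$\gamma_{n}=\max_{k<n}|\pi_{k}(a)|$, so \eqref{pi} gives (i) and (ii). For
$a\geq1$ and $r\leq s$, \eqref{pi} and bounded convergence give
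\[
\frac{Ez_{[nr]}z_{[ns]}}{n^{2a-1}}=\frac1n\sum_{j=1}^{[nr]}
\frac{\pi_{[nr]-j}(a)}{n^{a-1}}\,\frac{\pi_{[ns]-j}(a)}{n^{a-1}}
\rightarrow\int_{0}^{r}\frac{(r-p)^{a-1}(s-p)^{a-1}}{\Gamma(a)^{2}}\,dp,
\]
which proves (iii).

\smallskip\emph{Type I, $1/2\leq a<3/2$.} The increments of $z_{t}$ are
stationary with spectral density $(2\pi)^{-1}|1-e^{i\lambda}|^{2-2a}$, so
\[
v_{n}=\frac{4}{\pi}\int_{0}^{\pi}
\frac{\sin^{2}(n\lambda/2)}{(2\sin(\lambda/2))^{2a}}\,d\lambda.
\]
For $a>1/2$, substitute $\lambda=p/n$. Since $\sin(\lambda/2)\geq\lambda/\pi$,
dominated convergence gives
$n^{1-2a}v_{n}\rightarrow\frac4\pi\int_{0}^{\infty}p^{-2a}\sin^{2}(p/2)\,dp
\in(0,\infty)$. For $a=1/2$,
\[
v_{n}-v_{n-1}=\frac2\pi\int_{0}^{\pi}\sin\big((n-\tfrac12)\lambda\big)d\lambda
=\frac{2}{\pi(n-\frac12)},
\]
so $v_{n}\sim\frac2\pi\log n$. This proves (i).

Each $c_{tj}$ with $t\leq n$ is a sum of $\pi_{k}(a-1)$ over at most $n$
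distinct values of $k$. Hence $\gamma_{n}=O(\sum_{k=1}^{n}k^{a-2})$. This is
$O(1)$, $O(\log n)$ or $O(n^{a-1})$ according as $a<1$, $a=1$ or $a>1$, and
(ii) follows.

Stationarity of the increments gives $2Ez_{s}z_{t}=v_{s}+v_{t}-v_{|t-s|}$. By
(i), with the convention $0^{0}=0$,
\begin{equation}
K_{n}(r,s)\rightarrow K(r,s)=\tfrac12\big(r^{2a-1}+s^{2a-1}-|r-s|^{2a-1}\big).
\label{K}
\end{equation}
This limit is positive for $r,s>0$. For $a>1/2$ it is the covariance of
$\w_{a-1}$, which gives (iii) in this range.

\smallskip\emph{Type I, from $a$ to $a+1$.} Suppose that (i) and (ii) hold at
some $a\geq1/2$, and that $K_{n}\rightarrow K$ pointwise, with $K>0$ for
$r,s>0$. The variable $z_{[nr]}(a+1)$ differs from
$n\int_{0}^{r}z_{[np]}(a)\,dp$ by at most $|z_{[nr]}(a)|$. By bounded
convergence,
\[
\frac{E\big[z_{[nr]}(a+1)z_{[ns]}(a+1)\big]}{n^{2}v_{n}(a)}
\rightarrow\int_{0}^{r}\!\int_{0}^{s}K(p,p')\,dp'\,dp,
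\]
and the limit is again positive for $r,s>0$. Taking $r=s=1$ gives (i) at $a+1$.
Then (ii) follows from $\gamma_{n}(a+1)\leq n\gamma_{n}(a)$. If $K$ is the
covariance of a continuous Gaussian process, the double integral is the
covariance of its integral. If $a=1/2$, then $K=1/2$ almost everywhere by
\eqref{K}, and the double integral $rs/2$ is proportional to the covariance of
$\w_{1/2}$. So (iii) follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sq}]
(i) Let $Q$ be either sum. By Lemma \ref{mom}(i), $EQ\asymp nv_{n}$, so
Markov's inequality gives the upper bound. For the lower bound, note that
\[
\sup_{j}\sum_{t=0}^{n}c_{tj}^{2}=o(nv_{n}).
\]
Indeed, the left side is at most $\sum_{k}\pi_{k}^{2}(a)<\infty$ if $a<1/2$,
and at most $n\gamma_{n}^{2}$ if $a\geq1/2$. Fix $\epsilon>0$. Let $\xi$ be the
vector of the $z_{t}$ occurring in $Q$, divided by $\epsilon\sqrt{EQ}$. In the
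notation of Lemma \ref{gauss}, $\tr\Sigma=\epsilon^{-2}$ and
$\sup_{j}|f_{j}|\rightarrow0$. The eigenvalues of $\Sigma$ are nonnegative, so
$\det(I+\Sigma)\geq\tr\Sigma$ and $\Lambda(\Sigma)\leq\epsilon$. Therefore
\[
P(Q\leq\epsilon^{2}EQ)=P(|\xi|\leq1)\leq\sqrt{e}\,Ee^{-|\xi|^{2}/2}
\leq\sqrt{e}\,\epsilon+o(1).
\]

(ii) Fix $\beta_{1},\beta_{2}\geq0$. Put $\mu_{t}=\beta_{1}/n$ for $0\leq t<n$
and $\mu_{n}=\beta_{2}$, and consider
\[
\xi=\big(\sqrt{\mu_{t}/v_{n}}\,z_{t}\big)_{t=0}^{n},\qquad
\zeta=\big(\sqrt{\mu_{t}}\,W_{a}(t/n)\big)_{t=0}^{n},
\]
with covariance matrices $\Sigma$ and $\Sigma'$. By Lemma \ref{mom},
$\tr\Sigma=O(1)$ and
$\sup_{j}|f_{j}|^{2}\leq(\beta_{1}+\beta_{2})\gamma_{n}^{2}/v_{n}\rightarrow0$.
Lemma \ref{gauss} gives $Ee^{-|\xi|^{2}/2}=\Lambda(\Sigma)+o(1)$.

To replace $\Sigma$ by $\Sigma'$, let $D=\Sigma-\Sigma'$. Let $\mu$ be
$\beta_{1}$ times Lebesgue measure on $[0,1]$ plus a mass $\beta_{2}$ at $1$,
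and let
\[
D_{n}(r,s)=K_{n}(r,s)-E\big[W_{a}([nr]/n)W_{a}([ns]/n)\big].
\]
By Lemma \ref{mom}, $D_{n}$ is uniformly bounded and tends to zero at every
point. As $s\mapsto e^{-s/2}$ is $1$-Lipschitz on $[0,\infty)$,
\begin{align*}
|\Lambda(\Sigma)-\Lambda(\Sigma')|^{2}
&\leq E(g^{\top}Dg)^{2}=(\tr D)^{2}+2\tr(D^{2})\\
&=\Big(\int D_{n}(r,r)\,\mu(dr)\Big)^{2}
+2\iint D_{n}^{2}(r,s)\,\mu(dr)\mu(ds)\rightarrow0.
\end{align*}
Finally $\Lambda(\Sigma')=Ee^{-|\zeta|^{2}/2}$, and by continuity of the paths
$|\zeta|^{2}\rightarrow\beta_{1}\int_{0}^{1}W_{a}^{2}+\beta_{2}W_{a}^{2}(1)$
almost surely. Hence
\[
Ee^{-|\xi|^{2}/2}\rightarrow E\exp\Big\{-\frac{\beta_{1}}{2}
\int_{0}^{1}W_{a}^{2}(r)dr-\frac{\beta_{2}}{2}W_{a}^{2}(1)\Big\}.
\]
The two sides are the Laplace transforms, at $(\beta_{1}/2,\beta_{2}/2)$, of
the two pairs in (ii). Random vectors in $[0,\infty)^{2}$ converge in law to a
given one if their Laplace transforms converge pointwise to its transform
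\cite[Theorem 5.3]{K}. This proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} Bensalma, A. and Bentarzi, M. (2012). Testing the fractional
integration parameter revisited: a fractional Dickey-Fuller test.
arXiv:1209.1031.

\bibitem{CK} Cremers, H. and Kadelka, D. (1986). On weak convergence of
integral functionals of stochastic processes with applications to processes
taking paths in $L_{p}^{E}$. \emph{Stochastic Process. Appl.} 21, 305--317.

\bibitem{DF} Dickey, D. A. and Fuller, W. A. (1979). Distribution of the
estimators for autoregressive time series with a unit root.
\emph{J. Amer. Statist. Assoc.} 74, 427--431.

\bibitem{DGM} Dolado, J. J., Gonzalo, J. and Mayoral, L. (2002). A fractional
Dickey-Fuller test for unit roots. \emph{Econometrica} 70, 1963--2006.

\bibitem{DK} Duffy, J. A. and Kasparis, I. (2021). Estimation and inference in
the presence of fractional $d=1/2$ and weakly nonstationary processes.
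\emph{Ann. Statist.} 49. arXiv:1812.07944.

\bibitem{GJ} Granger, C. W. J. and Joyeux, R. (1980). An introduction to
long-memory time series models and fractional differencing.
\emph{J. Time Ser. Anal.} 1, 15--29.

\bibitem{H} Hosking, J. R. M. (1981). Fractional differencing.
\emph{Biometrika} 68, 165--176.

\bibitem{JN} Johansen, S. and Nielsen, M. \O. (2012). A necessary moment
condition for the fractional functional central limit theorem.
\emph{Econometric Theory} 28, 671--679.

\bibitem{K} Kallenberg, O. (2002). \emph{Foundations of Modern Probability},
2nd ed. Springer, New York.

\bibitem{L} Liu, M. (1998). Asymptotics of nonstationary fractional integrated
series. \emph{Econometric Theory} 14, 641--662.

\bibitem{MR} Marinucci, D. and Robinson, P. M. (1999). Alternative forms of
fractional Brownian motion. \emph{J. Statist. Plann. Inference} 80, 111--122.

\bibitem{NT} Nabeya, S. and Tanaka, K. (1988). Asymptotic theory of a test for
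the constancy of regression coefficients against the random walk alternative.
\emph{Ann. Statist.} 16, 218--235.

\bibitem{P} Phillips, P. C. B. (1987). Time series regression with a unit root.
\emph{Econometrica} 55, 277--301.

\bibitem{R} Rotar', V. I. (1979). Limit theorems for polylinear forms.
\emph{J. Multivariate Anal.} 9, 511--530.

\bibitem{SS} Sabzikar, F. and Surgailis, D. (2017). Invariance principles for
tempered fractionally integrated processes. arXiv:1703.02467.

\bibitem{S} Sowell, F. (1990). The fractional unit root distribution.
\emph{Econometrica} 58, 495--505.

\bibitem{TB} Tu, S. and Boczar, R. (2023). An elementary proof of
anti-concentration for degree two non-negative Gaussian polynomials.
arXiv:2301.05992.

\bibitem{WLG2} Wang, Q., Lin, Y.-X. and Gulati, C. M. (2002). Asymptotics for
general nonstationary fractionally integrated processes without prehistoric
influence. \emph{J. Appl. Math. Decis. Sci.} 6, 255--269.

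\bibitem{WLG3} Wang, Q., Lin, Y.-X. and Gulati, C. M. (2003). Asymptotics for
general fractionally integrated processes with applications to unit root tests.
\emph{Econometric Theory} 19, 143--164.

\bibitem{XZW} Xu, M., Zhang, D. and Wu, W. B. (2014). $L^{2}$ asymptotics for
high-dimensional data. arXiv:1405.7244.

\end{thebibliography}
\end{document}
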